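# The Exact Rate of Exponential Consistency in Logistic and Poisson Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized linear mixed model with $n$ clusters of size $m$, within-cluster coefficients are estimated with variance of order $1/(nm)$. One might therefore expect the probability of a fixed estimation error to be exponentially small in $nm$. We prove that this is impossible for logistic and Poisson responses. The minimax exponent is asymptotic to $\kappa n\log^2m$ for an explicit constant $\kappa$, which equals $1/(2\sigma^2)$ for a random intercept of variance $\sigma^2$. Maximum likelihood attains it, with unknown variance components and no condition on $n$. We also find the minimax exponent when any $k<n/2$ clusters are replaced by outliers, and give one M-estimator that attains it for every $k$. The minimum density power divergence estimator behaves very differently. In the random intercept logistic model, it is inconsistent below the sharp threshold $\log n=\kappa\log^2m$, and above the threshold its exponent is only $n\exp\{-(\kappa+o(1))\log^2m\}$.

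**Keywords:** Generalized linear mixed models, Large deviations, Minimax exponent, Robust M-estimators, Density power divergence.

## 1 Introduction

Clustered binary and count data are usually described by generalized linear mixed models (GLMMs). These are fitted by maximum likelihood or, when outliers are a concern, by a robust M-estimator. For $n$ clusters of size $m$, the typical error of the maximum likelihood estimator (MLE) is well understood. Jiang et al. (2022) showed that coefficients carrying a random effect are estimated at rate $n^{-1/2}$, and the remaining *within-cluster* coefficients at rate $(nm)^{-1/2}$. Maestrini et al. (2023) added second-order terms, and Gao et al. (2026) treated random intercept models without restricting the relative growth of $n$ and $m$.

Much less is known about rare, large errors. Bratsberg et al. (2022), extending Fan and Song (2010), proved exponential consistency of M-estimators in GLMMs under general conditions on the loss. The first term of their bound is $\exp\{-cn/(mK_n^2k_n^2)\}$, with truncation and Lipschitz constants $K_n,k_n$, and no lower bound is given. They left the conditions unverified for the logistic model. Their simulations with $m=6$ suggested similar rates for the MLE and the minimum density power divergence estimator (MDPDE). Exponential bounds have since been obtained for robust screening in linear mixed models (Ghosh and Thoresen, 2026), and sharp ones for logistic regression without random effects (Chardon et al., 2024, 2026). We know of no result that identifies the exponent in a logistic or Poisson mixed model.

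In this paper, we ask how much larger clusters can reduce the probability of a large error. For a coefficient carrying a random effect, the exponent would be of order $n$ even if the cluster-specific coefficients were observed. The question therefore concerns the within-cluster coefficients.

The answer is governed by *saturated* clusters, whose random effect is so extreme that the responses are essentially determined. For a random intercept logistic model, this requires an effect of size about $\log m$, which has probability roughly $\pi=\exp\{-\log^2m/(2\sigma^2)\}$. For an error of fixed size in this model, our results are as follows.

| Estimator | Data | $-\log$ of the error probability |
|---|---|---|
| Best possible, and the MLE | clean | $(1+o(1))\,n\log(1/\pi)$ |
| Best possible, and a bounded deviance estimator | $k\le(1/2-\varepsilon)n$ clusters replaced | $(1+o(1))(n-2k)\log(1/\pi)$ |
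| MDPDE, any fixed $\alpha>0$ | clean, $n\ge\pi^{-1-\varepsilon}$ | $n\pi^{1+o(1)}$ |

Saturated clusters carry almost no information on the within-cluster coefficients, yet they dominate the MDPDE criterion. We prove the first two rows also for Poisson responses, random slopes and shrinking error sizes.

Several of our tools come from earlier work. We bound likelihood ratios by bracketing, as in Wong and Shen (1995), and through the sum of Shtarkov (1987), which Chardon et al. (2026) use for logistic regression. Our robust estimator combines the bounded deviance of Bianco and Yohai (1996) with the majority argument behind median-of-means methods (see Minsker, 2015). The lower bounds use classical two-point and change-of-measure arguments (Tsybakov, 2009).

## 2 M-estimators for within-cluster coefficients

Let $w_{ij}=(z_{ij},x_{ij})\in\mathbb R^q\times\mathbb R^p$, for $i\le n$ and $j\le m$, be i.i.d. copies of a covariate vector $w=(z,x)$, with $p,q\ge1$ fixed. The random effects $u_i\sim\mathcal N(0,G)$ are independent of each other and of the covariates. Given these variables, the responses $y_{ij}$ are independent with densities $f(\cdot\mid\theta_{ij})$, where

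$$f(y\mid\theta)=\frac{e^{y\theta-b(\theta)}}{y!},\qquad \theta_{ij}=z_{ij}^T(\mu+u_i)+x_{ij}^T\gamma .$$

In the logistic model, $y\in\{0,1\}$ and $b(\theta)=\log(1+e^\theta)$. In the Poisson model, $y\in\{0,1,\dots\}$ and $b(\theta)=e^\theta$. In both, $\log b''$ is 1-Lipschitz. We write $\beta=(\mu,\gamma)$, mark true values by a subscript 0, and wish to estimate $\gamma_0$.

The conditional log-likelihood and the marginal likelihood of cluster $i$ are

$$\ell_i(v,\gamma)=\sum_{j=1}^m\log f(y_{ij}\mid z_{ij}^Tv+x_{ij}^T\gamma),\qquad f_i(\beta,G)=\int e^{\ell_i(v,\gamma)}\,\mathcal N(\mu,G)(dv).\tag{1}$$

Put $\ell_i^*=\sup_{v,\gamma}\ell_i(v,\gamma)\le0$, and define the profile deviance $D_i(\gamma)=\ell_i^*-\sup_v\ell_i(v,\gamma)$. Since an average is at most a supremum,

$$0\le D_i(\gamma)\le\ell_i^*-\log f_i(\beta,G)\quad\text{for all }\beta=(\mu,\gamma)\text{ and }G.\tag{2}$$

### Example 1: Maximum likelihood estimator

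We let $(\widehat\mu,\widehat\gamma,\widehat G)$ be any measurable choice at which $\sum_i\log f_i(\beta,G)$ is within 1 of its supremum over all $\beta$ and all positive semi-definite $G$. The tolerance covers samples for which the supremum is not attained.

### Example 2: Bounded deviance estimator

With $T=\log^3m$, let

$$\rho_i(\gamma)=\min\{1,(D_i(\gamma)/T-1)_+\}.$$

This loss is 0 when $D_i(\gamma)\le T$ and 1 when $D_i(\gamma)\ge2T$. We let $\widetilde\gamma$ be any measurable choice at which $\sum_i\rho_i$ is within $1/2$ of its infimum over $\mathbb R^p$.

### Example 3: Minimum density power divergence estimator

The MDPDE of Basu et al. (1998) was developed for linear mixed models by Saraceno et al. (2020) and defined for GLMMs in Section 2 of Bratsberg et al. (2022). Let $f_\vartheta(\mathbf y\mid X)$ be the marginal density in (1) of a cluster with covariates $X$, where $\vartheta$ collects all parameters. For $\alpha>0$, the MDPDE $\widehat\vartheta_\alpha$ minimizes the average $\mathbb P_n\rho_\vartheta$ over clusters of

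$$\rho_\vartheta=N_\vartheta(X)-\Big(1+\frac1\alpha\Big)f_\vartheta(\mathbf y\mid X)^\alpha,\qquad N_\vartheta(X)=\sum_{\mathbf y'}f_\vartheta(\mathbf y'\mid X)^{1+\alpha}.$$

## 3 Main Results: The Optimal Exponent

We work under the following assumptions.

- *A.1* $\|\beta_0\|\le B$ for a fixed $B$, and $G_0$ is a fixed positive definite matrix.
- *A.2* The first coordinate of $z$ is 1, $\mathrm E\,ww^T$ is positive definite, and $\mathrm E\exp(c\|w\|^2)<\infty$ for some $c>0$.
- *A.3* $m\to\infty$, and the error size $t=t_m\in(0,B]$ is such that $L=\log(mt^2)$ satisfies $L/\log\log m\to\infty$.

Assumption A.2 allows bounded and Gaussian covariates. Assumption A.3 allows fixed $t$, as well as $t=m^{-\tau}$ for any $0<\tau<1/2$. It implies that $L\le\log m+C$ and that, for each $\delta>0$, $e^{\delta L}$ eventually exceeds every power of $\log m$.

Nothing is assumed about $n\ge1$. Positive constants $c,C$ may change from line to line, and inequalities are asserted for large $m$. In this section, all constants, $o(\cdot)$ terms and thresholds on $m$ are uniform in $n$, $k$ and $\beta_0$.

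For an estimator $\bar\gamma$, define the worst-case error probability

$$\mathcal E_k(\bar\gamma,t)=\sup\Pr(\|\bar\gamma-\gamma_0\|\ge t).$$

The supremum is over $\|\beta_0\|\le B$ and over all possibly randomized rules that inspect the sample and replace at most $k$ clusters, including their covariates. Clean data correspond to $k=0$.

To define the constant in the exponent, put $s(\theta)=|\theta|$ in the logistic model and $s(\theta)=\max(-\theta,0)$ in the Poisson model. For $a\in\mathbb R^q$, let

$$S(a)=\{(z,x):s(z^Ta)<1\}.$$

These are the covariate values that remain informative when $u_i=La$. We say that a set $S$ *identifies* $\gamma$ if the relation $z^Th+x^Tg=0$, holding almost surely on $\{w\in S\}$, forces $g=0$. Define

$$\kappa=\inf\Big\{\tfrac12a^TG_0^{-1}a:\ S(a)\text{ does not identify }\gamma\Big\}.\tag{3}$$

Taking $a=(-1,0,\dots,0)^T$ shows that $\kappa<\infty$. The set of $a$ for which $S(a)$ identifies $\gamma$ contains 0 by A.2 and is open by Step 1 of Appendix B, so $\kappa>0$. Closed forms are given in Section 4.1.

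The upper bounds rest on two facts about a single clean cluster, proved in Appendices A and B.

**Lemma 1.** *Under A.1–A.2, the variable $R_i=\ell_i^*-\log f_i(\beta_0,G_0)$ satisfies $\mathrm E\,e^{cR_i}\le m^C$.*

**Lemma 2.** *Under A.1–A.3, for every $\kappa'\in(0,\kappa)$ there is $\delta>0$ such that*

$$\Pr\Big(\inf_{\|\gamma-\gamma_0\|\ge t}D_i(\gamma)<e^{\delta L}\Big)\le e^{-\kappa'L^2}.$$

**Theorem 3 (Optimal exponent).** *Suppose that A.1–A.3 hold. Let $0\le k<n/2$ and $r=n-2k$. Then*

$$-\frac1r\log\inf_{\bar\gamma}\mathcal E_k(\bar\gamma,t)=\Big(\kappa L^2-\log\frac nr\Big)_++o(L^2),\tag{4}$$

*where the infimum is over all estimators, including those that know $G_0$, $k$ and $t$. The same formula holds for $\mathcal E_k(\widetilde\gamma,t)$ in place of the infimum. In particular, if $k/n$ stays bounded away from $1/2$, both probabilities equal*

$$\exp\{-(\kappa+o(1))(n-2k)\log^2(mt^2)\}.$$

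*Proof:*

*Step 1: Overlap for one cluster.* Fix $\kappa''>\kappa$. By (3), there are $a$ with $\frac12a^TG_0^{-1}a<\kappa''$ and $(h,g)$ with $\|g\|=1$ such that $\Delta=z^Th+x^Tg$ vanishes almost surely on $S(a)$. Let $P_\pm$ be the laws of one cluster under $\beta_0=(0,\pm tg)$.

For $\|v-La\|\le1$, let $Q_{v,\pm}$ be the law $P_\pm$ conditioned on $u_i=v\pm th$. Its linear predictor is $z^Tv\pm t\Delta$. Where $\Delta\ne0$, we have $s(z^Ta)\ge1$ almost surely, and so $b''(Lz^Ta)\le e^{-L}$. Between the two predictors, $b''$ is therefore at most $e^{-L+\|z\|+B|\Delta|}$. By Taylor's theorem and A.2, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(Q_{v,+},Q_{v,-})\le2mt^2e^{-L}\,\mathrm E\big[\Delta^2e^{\|z\|+B|\Delta|}\big]\le C.$$

The inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6) shows that $Q_{v,+}$ and $Q_{v,-}$ have overlap at least $c$. The $\mathcal N(0,G_0)$ density at $v\pm th$ is at least $\exp(-\frac12L^2a^TG_0^{-1}a-CL)$. Integrating over the ball of values of $v$ gives

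$$\omega:=\int\min(dP_+,dP_-)\ge e^{-\kappa''L^2}.$$

*Step 2: Lower bound for every estimator.* Couple a sample from $P_+$ with one from $P_-$ so that their $i$th clusters coincide with probability $\omega$, independently over $i$. Form $r$ disjoint blocks of $\lfloor n/r\rfloor\ge n/(2r)$ indices. Each block contains a coincidence with probability at least

$$1-e^{-n\omega/(2r)}\ge\tfrac14\min(1,n\omega/r).$$

If every block contains one, the samples differ in at most $2k$ clusters. A common sample can then be reached from each by at most $k$ replacements. A contamination rule can do this by simulating the other sample from its conditional law. On the common sample, any estimate is at distance at least $t$ from one of $\pm tg$. Hence

$$\mathcal E_k(\bar\gamma,t)\ge\tfrac12\Big\{\tfrac14\min\big(1,ne^{-\kappa''L^2}/r\big)\Big\}^r.\tag{5}$$

*Step 3: Upper bound for $\widetilde\gamma$.* Fix $\kappa'\in(0,\kappa)$ and put $\pi=e^{-\kappa'L^2}$. Give each cluster of the clean sample a score $I_i$:

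- $I_i=2$ if $D_i(\gamma_0)>T$;
- $I_i=0$ if $D_i(\gamma_0)\le T$ and $D_i(\gamma)\ge2T$ whenever $\|\gamma-\gamma_0\|\ge t$;
- $I_i=1$ otherwise.

The scores are independent. Lemma 2 gives $\Pr(I_i=1)\le\pi$, while (2) and Lemma 1 give $\Pr(I_i=2)\le m^Ce^{-cT}\le\pi^2$.

Suppose that $\|\gamma-\gamma_0\|\ge t$. Then $\rho_i(\gamma)-\rho_i(\gamma_0)$ is at least $1-I_i$ for a retained cluster and at least $-1$ for a replaced one. The sum of these differences is thus at least $r-\sum_iI_i$. As this is an integer, $\|\widetilde\gamma-\gamma_0\|\ge t$ implies $\sum_iI_i\ge r$.

If $\lambda=r/(n\pi)\ge1$, Markov's inequality gives

$$\mathcal E_k(\widetilde\gamma,t)\le\lambda^{-r}(1+\lambda\pi+\lambda^2\pi^2)^n\le\big(e^2ne^{-\kappa'L^2}/r\big)^r.\tag{6}$$

If $\lambda<1$, the last expression exceeds 1 and is again an upper bound. Combining (5), (6) and $\mathcal E_k\le1$, and letting $\kappa'\uparrow\kappa$ and $\kappa''\downarrow\kappa$, proves the theorem. $\square$

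The next theorem shows that on clean data the ordinary MLE is optimal too. No control of $\widehat G$ is needed, because (2) eliminates it.

**Theorem 4 (Exact exponent of the MLE).** *Under A.1–A.3,*

$$\mathcal E_0(\widehat\gamma,t)=\exp\{-(\kappa+o(1))\,n\log^2(mt^2)\}.$$

*Proof:* The lower bound is (5) with $k=0$. For the upper bound, (2) and the definition of the MLE give

$$\sum_iD_i(\widehat\gamma)\le\sum_i\{\ell_i^*-\log f_i(\widehat\beta,\widehat G)\}\le\sum_iR_i+1.\tag{7}$$

Fix $\kappa'\in(0,\kappa)$ and $\eta\in(0,1)$. The event in Lemma 2 occurs for at least $(1-\eta)n$ clusters with probability at most $2^ne^{-(1-\eta)\kappa'nL^2}$.

If this does not happen and $\|\widehat\gamma-\gamma_0\|\ge t$, then (7) gives $\sum_iR_i\ge\eta ne^{\delta L}-1$. By Lemma 1 and independence, the latter event has probability at most

$$\exp\{Cn\log m+c-c\eta ne^{\delta L}\}\le e^{-\kappa nL^2}.$$

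Adding the two bounds and letting $\kappa'\uparrow\kappa$ and $\eta\downarrow0$ completes the proof. $\square$

Optimal robustness can also be combined with the usual efficiency of the MLE. Let $t_0=m^{-1/2}e^{\sqrt{\log m}}$. Define $\gamma^\dagger=\widehat\gamma$ if $\|\widehat\gamma-\widetilde\gamma\|\le t_0$, and $\gamma^\dagger=\widetilde\gamma$ otherwise.

**Corollary 5.** *Under A.1–A.3 with $t\ge2t_0$, the estimator $\gamma^\dagger$ attains (4) for every $k<n/2$. On clean data, it equals the MLE with probability tending to one.*

*Proof:* We always have $\|\gamma^\dagger-\widetilde\gamma\|\le t/2$, so $\mathcal E_k(\gamma^\dagger,t)\le\mathcal E_k(\widetilde\gamma,t/2)$. Halving $t$ changes $L$ only by a constant. The second claim follows from Theorems 3 and 4 with error size $t_0/2$. $\square$

## 4 Illustrations

### 4.1 Random intercepts and random slopes

For a single random intercept with variance $\sigma_0^2$, the set $S(a)$ has probability one if $s(a)<1$ and probability zero otherwise. In both models, therefore,

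$$\kappa=\frac1{2\sigma_0^2}.$$

For fixed $t$, the leading exponent depends neither on $t$ nor on the covariate distribution. It can be doubled by doubling $n$, whereas doubling it through the cluster size requires replacing $m$ by about $m^{\sqrt2}$.

With random slopes, suppose that $\mathrm{Cov}(x\mid z)$ is almost surely positive definite. Taking conditional variances shows that $S(a)$ identifies $\gamma$ whenever it has positive probability. The constraint in (3) then says that $s(z^Ta)\ge1$ throughout the support $\mathcal Z$ of $z$.

In the Poisson model, and in the logistic model with connected $\mathcal Z$, this constraint becomes $z^Ta\ge1$ on $\mathcal Z$, up to the sign of $a$. Let $z_*$ minimize $z^TG_0z$ over the closed convex hull of $\mathcal Z$. Then

$$\kappa=\frac1{2z_*^TG_0z_*}.$$

Indeed, every feasible $a$ satisfies $1\le(z_*^Ta)^2\le(z_*^TG_0z_*)(a^TG_0^{-1}a)$. Equality holds at $a=G_0z_*/(z_*^TG_0z_*)$, which is feasible by the first-order condition for $z_*$. For example, a random intercept and a random slope on a Gaussian covariate give $\kappa=1/\{2\sigma_0^2(1-\varrho^2)\}$, where $\varrho$ is the correlation of the two effects.

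### 4.2 The MDPDE in logistic mixed effects regression

We now turn to Example 3, under the following assumptions.

- *B.1* The model is logistic with $z=1$ and $G=\sigma^2$, and $x$ is bounded with positive definite covariance.
- *B.2* The MDPDE is computed over $\Theta=\{\vartheta=(\mu,\gamma,\sigma):\|\beta\|\le B,\ 0\le\sigma\le B\}$. The true value $\vartheta_0$ is a fixed interior point, and $\alpha,t>0$ are fixed with $\|\beta_0\|+2t<B$.

**Theorem 6 (Exponent and threshold of the MDPDE).** *Suppose that B.1–B.2 hold. Let $\kappa=1/(2\sigma_0^2)$, fix $\varepsilon>0$, and let $m\to\infty$.*

*(a) If $\log n\ge(\kappa+\varepsilon)\log^2m$, then*

$$-\log\Pr(\|\widehat\gamma_\alpha-\gamma_0\|\ge t)=n\exp\{-(\kappa+o(1))\log^2m\},$$

*and the same holds for $\|\widehat\vartheta_\alpha-\vartheta_0\|$.*

*(b) If $\log n\le(\kappa-\varepsilon)\log^2m$, then $\widehat\sigma_\alpha\to0$ in probability.*

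*Proof:* Write $M=\log m$ and $f_0=f_{\vartheta_0}$, suppressing $X$. Put

$$\pi_\vartheta=\exp\Big\{-\frac{M^2}{2\max(\sigma,\sigma_0)^2}\Big\}\ \ge\ \pi_0:=e^{-\kappa M^2}.$$

Constants may now depend on $\alpha$, $t$ and $\vartheta_0$. All bounds are uniform in $\vartheta\in\Theta$ and $X$.

*Step 1: Only saturated responses matter.* Let $U(\mathbf y)=\min(\sum_jy_j,\ m-\sum_jy_j)$, and let $v$ denote the cluster intercept. If $v\ge0$, each zero has conditional probability at most $e^{-c}$. If $v\le0$, the same is true of each one. Hence

$$f_\vartheta(\mathbf y)\le e^{-cU(\mathbf y)}.\tag{8}$$

Fix $\delta\in(0,1)$. When $|v|\le(1-\delta)M$, both outcomes have probability at least $cm^{\delta-1}$, and Chernoff's bound gives

$$\Pr(U<m^{\delta/2}\mid v,X)\le2\exp(-cm^\delta).\tag{9}$$

Let $\mathcal U=\{\mathbf y:U(\mathbf y)\le M^3\}$. Since $\delta$ is arbitrary, (9) and the Gaussian tail bound give the first of the following inequalities. The other two then follow from (8):

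$$f_\vartheta(\mathcal U)\le\pi_\vartheta e^{o(M^2)},\qquad\max_{\mathbf y}f_\vartheta(\mathbf y)\le\pi_\vartheta e^{o(M^2)},\qquad N_\vartheta\le\pi_\vartheta^{1+\alpha}e^{o(M^2)}.\tag{10}$$

Let $\mathcal Y_0$ consist of $\mathbf0$, $\mathbf1$ and the unit vectors $\mathbf e_1,\dots,\mathbf e_m$. Each of these has conditional probability at least $c/m$ for all $v$ in one of the intervals $[-M-1,-M]$ and $[M,M+1]$. Therefore

$$f_\vartheta(\mathbf y)\ge\pi_\vartheta e^{-CM}\qquad\text{for }\mathbf y\in\mathcal Y_0\text{ and }\sigma\ge\sigma_0.\tag{11}$$

*Step 2: Saturated responses identify $\vartheta$.* Suppose that $\|\vartheta-\vartheta_0\|\ge t$ and that the sample covariance of $x_1,\dots,x_m$ is at least $\frac12\mathrm{Cov}(x)$. The latter event has probability tending to one. We claim that some $\mathbf y\in\mathcal Y_0$ satisfies

$$|\log f_\vartheta(\mathbf y)-\log f_0(\mathbf y)|\ge m^{-2}.\tag{12}$$

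Suppose not. The identity $f_\vartheta(\mathbf e_j)/f_\vartheta(\mathbf e_l)=e^{(x_j-x_l)^T\gamma}$ then gives $\|\gamma-\gamma_0\|\le Cm^{-2}$, and so $|\mu-\mu_0|+|\sigma-\sigma_0|\ge t/2$. As $\log f_\vartheta$ is $Cm$-Lipschitz in $\gamma$, the point $\vartheta'=(\mu,\gamma_0,\sigma)$ satisfies

$$f_{\vartheta'}(\mathbf y)/f_0(\mathbf y)=1+O(1/m)\qquad\text{for }\mathbf y=\mathbf0,\mathbf1.\tag{13}$$

Assume first that $(\mu-\mu_0)(\sigma-\sigma_0)\ge0$. For $v\ge M/2$ and $\sigma>0$, put $A=(v-\mu)/\sigma$ and $A_0=(v-\mu_0)/\sigma_0$. The log-ratio of the $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(\mu_0,\sigma_0^2)$ densities at $v$ is

$$\log\frac{\sigma_0}\sigma+\frac{(A_0-A)(A_0+A)}2,\qquad\text{where }A_0-A=(v-\mu)\Big(\frac1{\sigma_0}-\frac1\sigma\Big)+\frac{\mu-\mu_0}{\sigma_0}.$$

The two terms of $A_0-A$ cannot have opposite signs, so $|A_0-A|\ge c$. Also $A_0+A\ge cM/\sigma$. On $v\ge M/2$, the density ratio is therefore at least 2 if $\mu\ge\mu_0$ and $\sigma\ge\sigma_0$, and at most $1/2$ if $\mu\le\mu_0$ and $\sigma\le\sigma_0$. If $\sigma=0$, the first law puts no mass on this region.

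The region $v<M/2$ contributes at most $e^{-c\sqrt m}$ to either $f_{\vartheta'}(\mathbf1)$ or $f_0(\mathbf1)$. This is $o(f_0(\mathbf1))$ by (11), so we have contradicted (13). If $(\mu-\mu_0)(\sigma-\sigma_0)<0$, the same argument applies to $\mathbf0$ and $v\le-M/2$. This proves (12).

Under the true law, $\mathrm E(\rho_\vartheta-\rho_{\vartheta_0})=\mathrm E\sum_{\mathbf y}\psi(f_\vartheta(\mathbf y),f_0(\mathbf y))$, where

$$\psi(a,a')=a^{1+\alpha}-\Big(1+\frac1\alpha\Big)a^\alpha a'+\frac{(a')^{1+\alpha}}\alpha\ \ge\ c\max(a,a')^{1+\alpha}\min\{1,\log^2(a/a')\}.$$

The inequality follows from homogeneity, $\psi(1,1)=0$ and $\partial_a\psi(a,1)=(1+\alpha)a^{\alpha-1}(a-1)$. Keep only the response in (12), and apply (11) to whichever of $\vartheta$ and $\vartheta_0$ has the larger variance. This gives

$$\mathrm E(\rho_\vartheta-\rho_{\vartheta_0})\ge\pi_\vartheta^{1+\alpha}e^{-CM}\qquad\text{for }\|\vartheta-\vartheta_0\|\ge t.\tag{14}$$

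*Step 3: Upper bound on the probabilities in (a).* Let the clusters be i.i.d. from any law $Q$ that has the given covariate distribution and satisfies $Q(\mathbf y\mid X)=f_0(\mathbf y\mid X)$ on $\mathcal U$. The true law is one example. By (8), passing from the true law to $Q$ changes $\mathrm E\rho_\vartheta$ by at most $e^{-cM^3}$, so (14) also holds under $Q$.

By (8) and (10), the nonnegative variables $N_\vartheta$ and $f_\vartheta(\mathbf y)^\alpha$ are at most $\pi_\vartheta^\alpha e^{o(M^2)}$. Their means under $Q$ are at most $\pi_\vartheta^{1+\alpha}e^{o(M^2)}$. For fixed $\eta\in(0,\varepsilon/4)$, Bernstein's inequality therefore gives

$$Q^n\big(|\mathbb P_n\rho_\vartheta-\mathrm E_Q\rho_\vartheta|>\pi_\vartheta^{1+\alpha}e^{-\eta M^2}\big)\le4\exp(-n\pi_0e^{-3\eta M^2}).\tag{15}$$

Representing the intercept as $\mu$ plus $\sigma$ times a standard normal variable shows that $\sum_{\mathbf y}|f_\vartheta-f_{\vartheta'}|\le Cm\|\vartheta-\vartheta'\|$. Moving $\vartheta$ by $e^{-M^3}$ thus changes $\rho_\vartheta$ by at most $e^{-cM^3}$.

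Apply (15) at $\vartheta_0$ and on an $e^{-M^3}$-net of $\{\vartheta\in\Theta:\|\vartheta-\vartheta_0\|\ge t\}$ with at most $e^{CM^3}$ points. Outside the exceptional events, (14) gives $\mathbb P_n\rho_\vartheta>\mathbb P_n\rho_{\vartheta_0}$ on this whole set. Since $n\pi_0\ge e^{\varepsilon M^2}$, a union bound yields

$$Q^n(\|\widehat\vartheta_\alpha-\vartheta_0\|\ge t)\le\exp(-n\pi_0e^{-4\eta M^2}).\tag{16}$$

*Step 4: Lower bound on the probabilities in (a).* Choose $\vartheta_1=(\mu_0,\gamma_1,\sigma_0)$ with $\|\gamma_1-\gamma_0\|=2t$. Let $Q(\cdot\mid X)$ equal $f_{\vartheta_1}$ on $\mathcal U$ and be proportional to $f_0$ outside $\mathcal U$. Let $P_0$ be the true law of a cluster. By (10) and $|\log(f_{\vartheta_1}/f_0)|\le Cm$,

$$\mathrm{KL}(Q,P_0)\le\mathrm E\big[Cm\,f_{\vartheta_1}(\mathcal U)-\log\{1-f_0(\mathcal U)\}\big]\le\pi_0e^{o(M^2)}.$$

Steps 1–3 apply with $\vartheta_1$ in the role of $\vartheta_0$. Hence the event $E=\{\|\widehat\vartheta_\alpha-\vartheta_1\|<t\}$ has $Q^n(E)\ge1/2$. The data processing inequality gives

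$$Q^n(E)\log\{1/P_0^n(E)\}\le n\,\mathrm{KL}(Q,P_0)+\log2,$$

so $P_0^n(E)\ge\exp(-n\pi_0e^{o(M^2)})$. On $E$ we have $\|\widehat\gamma_\alpha-\gamma_0\|\ge t$. Together with (16), in which $\eta$ is arbitrarily small, this proves (a).

*Step 5: Proof of (b).* Choose $\delta\in(0,1)$ with $(1-\delta)^2\kappa>\kappa-\varepsilon$. By the Gaussian tail bound, (9) and a union bound, all $n$ clusters have $U\ge m^{\delta/2}$ with probability tending to one.

At $\vartheta=0$ the loss equals $-2^{-m\alpha}/\alpha$, so the minimum of $\mathbb P_n\rho_\vartheta$ is negative. On the event above, (8) therefore gives $\mathbb P_nN_{\widehat\vartheta_\alpha}\le\exp(-cm^{\delta/2})$. But for every $\sigma>0$,

$$N_\vartheta\ge f_\vartheta(\mathbf0)^{1+\alpha}\ge\{c\Pr\nolimits_\vartheta(v\le-M)\}^{1+\alpha}\ge\exp(-CM^2/\sigma^2).$$

It follows that $\widehat\sigma_\alpha^2\le CM^2m^{-\delta/2}\to0$. $\square$

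The threshold $\log m=\sigma_0\sqrt{2\log n}$ does not depend on $\alpha$. In particular, on clean data the MDPDE is inconsistent for $\sigma_0$ whenever $m$ grows like a positive power of $n$. The similarity with the MLE that Bratsberg et al. (2022) observed at $m=6$ thus does not extend to large clusters.

## 5 Conclusions

In logistic and Poisson mixed models, the variance of a within-cluster estimate improves in proportion to $m$, but its minimax error exponent improves only in proportion to $\log^2m$. The limit is set by the probability that the random effects saturate the clusters. The MLE reaches this limit on clean data. Away from the breakdown point, each outlying cluster costs as much as losing two clean ones, and an estimator that usually equals the MLE pays no more than that. The MDPDE with fixed $\alpha$ instead has an exponent per cluster that tends to zero.

Our results give leading orders as $m\to\infty$ and are not numerical approximations for small clusters. They do not cover cluster-level covariates, or errors within a polylogarithmic factor of $m^{-1/2}$ or smaller. The bounded deviance criterion is also non-convex, and its efficient computation remains to be studied.

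## Appendix A: Proof of Lemma 1

We drop the index $i$ and write $\nu=p+q$ and $\xi=(v,\gamma)$. Fix the covariates and an integer $K\ge1$.

Cut the range of the mean $\lambda=b'(\theta)$ into half-open intervals at the multiples of $1/(2m^2)$ up to $\lambda_*=4m^2K$. In both models $\sum_y|\partial f/\partial\lambda|\le2$. Every bounded interval $I$ therefore satisfies

$$\sum_{y\le K}\Big(\sup_{\lambda\in I}f-\inf_{\lambda\in I}f\Big)\le m^{-2}.$$

This also holds for the unbounded interval $[\lambda_*,\infty)$ of the Poisson model. There each supremum is attained at $\lambda_*$, and Chebyshev's inequality bounds their sum by $4/\lambda_*$.

Partition $\mathbb R^\nu$ into cells according to the intervals containing $b'(w_j^T\xi)$, for $j\le m$. The cells are determined by at most $8m^5K$ half-spaces. Since $N$ half-spaces in $\mathbb R^\nu$ produce at most $\sum_{l\le\nu}\binom Nl\le(N+1)^\nu$ membership patterns, there are at most $(9m^5K)^\nu$ cells.

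For a given cell, let $\bar f_j(y)$ be the supremum of $f(y\mid w_j^T\xi)$ over it. Every $\xi$ in the cell satisfies

$$\sum_{y\le K}\{\bar f_j(y)-f(y\mid w_j^T\xi)\}\le m^{-2}.\tag{17}$$

Now $e^{\ell^*}$ is at most the sum of $\prod_j\bar f_j(y_j)$ over the cells. Conditionally on the covariates, we obtain

$$\mathrm E\big[e^R;\ \max_jy_j\le K\big]=\sum_{\mathbf y:\,\max_jy_j\le K}e^{\ell^*(\mathbf y)}\le(9m^5K)^\nu(1+m^{-2})^m\le e(9m^5K)^\nu.$$

Since $|\theta_j|\le\|w_j\|^2+\|u\|^2+B^2$, Assumptions A.1–A.2 give $\mathrm E\,e^{\tau\theta_j}\le C$ for some $\tau\in(0,1]$. By the conditional Markov inequality,

$$\Pr(\max_jy_j>K)\le m\,\mathrm E\min(1,e^{\theta_1}/K)\le CmK^{-\tau}.\tag{18}$$

For $l\ge0$, take $K=\lceil e^{l/(2\nu)}\rceil$. Then

$$\Pr(R>l)\le CmK^{-\tau}+e^{1-l}(9m^5K)^\nu\le m^Ce^{-2cl}.$$

Integrating this tail bound proves the lemma. $\square$

## Appendix B: Proof of Lemma 2

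Fix $\kappa_1\in(\kappa',\kappa)$ and let $\mathcal A=\{a:\frac12a^TG_0^{-1}a\le\kappa_1\}$. Then

$$\Pr(u/L\notin\mathcal A)=\Pr(\chi_q^2>2\kappa_1L^2)=o(e^{-\kappa'L^2}).\tag{19}$$

*Step 1: Finitely many informative sets.* For a set $S$, let $\mathrm{null}(S)$ be the space of vectors $\zeta$ such that $w^T\zeta=0$ almost surely on $\{w\in S\}$. Thus $S$ identifies $\gamma$ exactly when $\mathrm{null}(S)\subseteq\mathbb R^q\times\{0\}$.

Suppose that $S(a)$ identifies $\gamma$. The bounded sets

$$S_l=\{\|w\|\le l,\ s(z^Ta)\le1-1/l\}$$

increase to $S(a)$. Their null spaces decrease to $\mathrm{null}(S(a))$ and, being finite-dimensional, reach it. So some $S_l$ identifies $\gamma$.

If $\|a'-a\|<1/(2l^2)$, then $s(z^Ta')\le1-1/(2l)$ on $S_l$. In particular, $S(a')$ identifies $\gamma$, which proves the openness stated after (3).

By (3), this argument applies to every $a\in\mathcal A$. Compactness gives $\delta>0$ and finitely many bounded identifying sets such that, for each $a\in\mathcal A$, one of these sets $S$ satisfies

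$$s(z^Ta)\le1-2\delta\quad\text{on }S.\tag{20}$$

*Step 2: Separation.* Let $H(\theta,\theta')=1-\sum_y\{f(y\mid\theta)f(y\mid\theta')\}^{1/2}$. Then $H=1-e^{-J}$, where

$$J=\frac{b(\theta)+b(\theta')}2-b\Big(\frac{\theta+\theta'}2\Big).$$

The quantity $J$ increases as $\theta'$ moves away from $\theta$. For $|\theta'-\theta|\le1$, it is at least $b''(\theta)(\theta'-\theta)^2/(8e)$. Since $b''(\theta)\ge e^{-s(\theta)}/4$,

$$H(\theta,\theta')\ge ce^{-s(\theta)}\min\{1,(\theta'-\theta)^2\}.\tag{21}$$

For each of the finitely many sets $S$, the matrix $\mathrm E[ww^T;w\in S]$ is positive definite on $V_S=\mathrm{null}(S)^\perp$. Apply Hoeffding's inequality to the entries of its empirical version. Outside an event of probability $Ce^{-cm}$, all these sets satisfy

$$\sum_{j:\,w_j\in S}(w_j^T\zeta)^2\ge cm\|\zeta\|^2\qquad\text{for all }\zeta\in V_S.\tag{22}$$

Moreover, almost surely $w_j\in V_S$ whenever $w_j\in S$.

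Condition on such covariates and on $u=La$ with $a\in\mathcal A$, and choose $S$ as in (20). Let $\xi_0=(\mu_0+u,\gamma_0)$ and $F=\{(v,\gamma):\|\gamma-\gamma_0\|\ge t\}$. For $\xi\in F$, let $\zeta$ be the projection of $\xi-\xi_0$ onto $V_S$. This projection preserves the $\gamma$-component, so $\|\zeta\|\ge t$.

For $w_j\in S$, we have $s(\theta_j)\le(1-2\delta)L+C$. As $S$ is bounded and $t\le B$, we also have

$$\min\{1,(w_j^T\xi-\theta_j)^2\}\ge ct^2(w_j^T\zeta)^2/\|\zeta\|^2.$$

Thus (21) and (22) give

$$\sum_jH(\theta_j,w_j^T\xi)\ge cmt^2e^{-(1-2\delta)L}=ce^{2\delta L}\qquad\text{for all }\xi\in F.\tag{23}$$

*Step 3: A union bound.* Use the cells of Appendix A with $K=\lceil\exp(\log^3m)\rceil$, and put $\Lambda=e^{\delta L}$. If the event in Lemma 2 occurs, some $\xi\in F$ has $\ell(\xi)>\ell(\xi_0)-\Lambda$. Hence some cell meeting $F$ satisfies

$$\prod_j\frac{\bar f_j(y_j)}{f(y_j\mid\theta_j)}>e^{-\Lambda}.\tag{24}$$

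Fix a cell meeting $F$ and a point $\xi$ in their intersection. By (17) and the Cauchy–Schwarz inequality,

$$\sum_{y\le K}\{\bar f_j(y)f(y\mid\theta_j)\}^{1/2}\le1-H(\theta_j,w_j^T\xi)+\frac1m.$$

Apply Markov's inequality to the square root of the product in (24), and use (23). The conditional probability that (24) holds and $\max_jy_j\le K$ is at most $\exp(\Lambda/2+1-c\Lambda^2)$.

Summing over the cells and adding the exceptional probabilities for (18) and (22), we obtain at most

$$\exp(C\log^3m+\Lambda/2-c\Lambda^2)+Cme^{-\tau\log^3m}+Ce^{-cm}.$$

By A.3, this is $o(e^{-\kappa'L^2})$. Adding (19) completes the proof. $\square$
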